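\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}_{\mathcal{E}}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of joint variable and graph selection consistency\\
in Bayesian probit regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit high-dimensional probit regression with network-structured predictors, where spike and slab priors on the coefficients and on the precision matrix are linked by a Markov random field. Cao and Lee showed that the posterior probability of the true variables and the true graph tends to one. Their proof combines uniform Laplace approximations with a separate consistency theorem for the graph. We prove both parts directly, using concavity, the unit mean of a likelihood ratio and two standard concentration inequalities. No maximum likelihood estimator, determinant or projection matrix appears, and a single estimate covers overfitted and underfitted models. The argument also allows arbitrary positive exponents in the variable selection prior and gives a polynomial rate of convergence.
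\end{abstract}

\section{Introduction}\label{sec:intro}

In imaging and genomic studies, the predictors of a binary outcome are often numerous and related through an unknown network. One would then like to learn the relevant predictors and the network together. A basic guarantee for a Bayesian procedure of this kind is joint selection consistency: the posterior should eventually put almost all of its mass on the true pair.

\citet{CL22} established this property for a probit model whose predictors enter through the CONCORD generalized likelihood of \citet{KOR15}. For the variables, they built on \citet{NSH19} and \citet{LC21}. They controlled the maximum likelihood estimator and the Hessian uniformly over sparse models, approximated each marginal likelihood by a Gaussian integral, and bounded ratios of determinants and quadratic forms in the score. Models that omit a true variable required a second calculation. For the graph, they invoked the consistency theorem of \citet{JKM20}, which has its own proof based on closed-form marginal likelihoods.

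Later work has sharpened the theory of variable selection in generalized linear models. \citet{LCM24} obtained refined Laplace approximations for fractional posteriors with empirical priors. The closest recent result is due to \citet{LL26}, who treated the ordinary posterior, the probit link and a growing number of signals. They combined two-sided Gaussian bounds on marginal likelihoods with fractional moments of posterior odds, a bound on the posterior dimension and a separate comparison for underfitted supports. \citet{AB18} gave a general selection theorem for quasi-posteriors, whose hypotheses include a bound on maximized likelihood ratios. None of these works treats the joint model, and we know of no proof of the joint theorem other than the original one.

In this paper, we prove the joint theorem without approximating any marginal likelihood. On an event of high probability, concavity bounds the probit likelihood ratio by a deterministic number $z$ that decays exponentially in the $\ell_1$-distance from the truth. The likelihood ratio also has mean one. Its expectation on the event is therefore at most
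\[
\min(1,z)\le z^{\theta},\qquad 0<\theta<1 .
\]
A small $\theta$ makes the crude constants in $z$ harmless, and $z^\theta$ can be integrated one coordinate at a time. For the graph, it is enough to maximize a scalar quadratic for each edge. In both cases every selection error costs a fixed power of the dimension, and the binomial theorem finishes the proof.

Several ingredients come from earlier work. Bounding a posterior numerator in expectation and its denominator by local prior mass goes back to \citet{S65}. Working on an event where the score is small in the maximum norm follows \citet{CSV15}, \citet{A17} and \citet{AB18}. These authors bound a fraction of the score deterministically and average the rest, and our use of $z^\theta$ is a variant of that device. Extending local curvature along rays is a standard convexity argument; see \citet{NRWY12}. Score and eigenvalue bounds also underlie the graph analyses of \citet{JKM19,JKM20}, and the condition that makes the Markov random field term negligible is from \citet{CL22}.

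Section~\ref{sec:model} recalls the model, and Section~\ref{sec:theory} states the conditions and results. Section~\ref{sec:discussion} comments on the scope of the argument. All proofs are in Appendix~\ref{sec:proofs}.

\section{Model Specification}\label{sec:model}

The model is that of \citet{CL22}. We observe independent pairs $(X_i,Y_i)\in\bbR^p\times\{0,1\}$, $1\le i\le n$, and model the responses by
\[
P(Y_i=1\mid X_i,\beta)=\Phi(X_i^T\beta),
\]
where $\Phi$ is the standard normal distribution function.

\subsection{Generalized likelihood and prior for the graph}

Put $S=n^{-1}\sum_i X_iX_i^T$. For a symmetric matrix $\Omega=(\omega_{jl})$ with positive diagonal, the CONCORD generalized likelihood is
\[
\mathcal L(\Omega)=\exp\Big\{n\sum_{j=1}^p\log\omega_{jj}-\frac n2\tr(\Omega^2S)\Big\}.
\]
Write $\xi=(\omega_{jl})_{j<l}$. We identify a graph $G$ with its set of edges $(j,l)$, $j<l$, and with its adjacency matrix. For $q\in(0,1)$, its prior is
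\[
\pi(G)\propto\{q/(1-q)\}^{|G|}\,I(|G|<R_1).
\]
Given $G$, the entries of $\xi$ vanish outside $G$ and are independent $N(0,1/\lambda_{jl})$ variables on $G$. The precisions $\lambda_{jl}$ may be constants in a fixed compact subset of $(0,\infty)$, or may have independent gamma priors with common fixed parameters. We use only that the marginal slab densities are bounded away from zero on each compact interval, uniformly in $j$, $l$ and $n$.

\subsection{Prior for the variables}

We identify a model $\gamma\subseteq\{1,\dots,p\}$ with its indicator vector. Given $\gamma$, the entries of $\beta$ vanish outside $\gamma$ and are independent $N(0,\tau^2)$ variables on $\gamma$. For $a>0$ and $b\ge0$, the Markov random field prior is
\[
\pi(\gamma\mid G)=Z_G^{-1}\exp(-a|\gamma|+b\gamma^TG\gamma)\,I(|\gamma|<R_2),
\]
where $Z_G$ is the normalizing constant. From now on, $\gamma$ and $G$ range over $|\gamma|<R_2$ and $|G|<R_1$.

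\section{Theoretical Properties}\label{sec:theory}

Under the true law $\bbP_0$, with expectation $\bbE_0$, the $X_i$ are i.i.d.\ with covariance $\Sigma_0=\Omega_0^{-1}$, and the probit model holds with coefficient $\beta_0$. Let $\xi_0$ be the off-diagonal part of $\Omega_0$, and let $\gamma_0$ and $G_0$ be the supports of $\beta_0$ and $\xi_0$. We write $\sd$ for symmetric difference, $\|x\|_0$ for the number of nonzero entries of $x$, and
\[
s=|\gamma_0|,\qquad t=|G_0|,\qquad r=\sqrt{\log p/n},\qquad \nu=nr=\sqrt{n\log p}.
\]
Constants never depend on $n$.

As in \citet{CL22}, the diagonal of $\Omega$ is held at a positive estimate $\hat\delta=(\hat\omega_{11},\dots,\hat\omega_{pp})$ such that $\max_j|\hat\omega_{jj}-\omega_{0,jj}|\le C_\omega r$ with probability tending to one, for some constant $C_\omega$. Let $\hat\Omega_0$ be $\Omega_0$ with its diagonal replaced by $\hat\delta$. The following conditions are theirs.

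\medskip
\noindent{\bf Condition (A1)} (Dimension) $p\ge n$ and $\log p=o(n)$.

\smallskip
\noindent{\bf Condition (A2)} (Design) There are constants $C,M>0$ and $0<\epsilon_0<1$ such that $\bbE_0\exp(\alpha^TX_i)\le\exp(C\|\alpha\|_2^2)$ for all $\alpha\in\bbR^p$, the eigenvalues of $\Omega_0$ lie in $[\epsilon_0,\epsilon_0^{-1}]$, and $\|X_i\|_{\max}\le M$ almost surely.

\smallskip
\noindent{\bf Condition (A3)} (True coefficients) $s\le\bar s$, $\|\beta_0\|_1\le\bar\beta$ and $\min_{j\in\gamma_0}\beta_{0,j}^2\ge C_{\beta_0}r^2$, for positive constants $\bar s$, $\bar\beta$ and $C_{\beta_0}$.

\smallskip
\noindent{\bf Condition (A4)} (True graph) $(t+1)r\to0$ and $n\min_{(j,l)\in G_0}\omega_{0,jl}^2\big/\{t\log p+(\log n)/2\}\to\infty$.

\smallskip
\noindent{\bf Condition (A5)} (Edge probability) $q=p^{-C_qt}$, where $C_q=16(1\vee c_0)^2/\epsilon_0$ and $c_0$ is the constant in \eqref{c0} below.

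\smallskip
\noindent{\bf Condition (A6)} (Other hyperparameters) $R_1=r^{-1}$, $R_2=r^{d-1}$, $\tau^2\asymp n^{-1}p^{2+2\delta}$, $a=C_a\log p$ and $b=o(r^{2-2d})$, for constants $1/2<d<1$, $\delta>0$ and $C_a>0$.
\medskip

Since $q<1$, condition (A5) presupposes $t\ge1$. \citet{CL22} specify $c_0$ only by referring to Lemma S3 in the supplement of \citet{JKM20}. We take it to be the constant in the entrywise bound on the CONCORD score. This is its role in the companion analysis of \citet{JKM19}; we have not compared it with the text of the 2020 supplement. Precisely, $c_0$ may be any constant such that
\begin{equation}\label{c0}
\bbP_0\Big\{\max_{j<l}\big|(\hat\Omega_0S+S\hat\Omega_0)_{jl}\big|\le c_0r\Big\}\longrightarrow1 .
\end{equation}
Lemma~\ref{lem:event} proves that such constants exist. Our proof needs only $C_q\ge5+c_0^2/\epsilon_0$, which (A5) satisfies with a wide margin.

The constants in (A3) and (A6) must be compatible. Put
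\[
\kappa=1+\delta+C_a .
\]
The proof of \citet{CL22} takes $\kappa$ sufficiently large, and then takes $C_{\beta_0}$ larger than an unspecified multiple of $\kappa$. We allow all $\delta,C_a>0$ and make the requirement on $C_{\beta_0}$ explicit:
\begin{equation}\label{signal}
C_{\beta_0}\ge C_*\,\kappa^3/(\kappa-1)^2 .
\end{equation}
Here $C_*$, given in \eqref{constants}, depends only on $M$, $\epsilon_0$, $\bar s$ and $\bar\beta$. For $\kappa\ge2$, it is enough that $C_{\beta_0}\ge4C_*\kappa$. Proposition~\ref{prop:necessary} shows that consistency is false without a lower bound of order $\kappa$.

To state the results, let $\ell_1(h)$ be the probit log-likelihood at $\beta_0+h$ minus its value at $\beta_0$. Let $\ell_2(h)$ be $\log\mathcal L$ at $\xi_0+h$ minus its value at $\xi_0$, with the diagonal held at $\hat\delta$. Define
\begin{align*}
m_1(\gamma)&=\int e^{\ell_1(\beta-\beta_0)}\,\pi(d\beta\mid\gamma),&
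B_1(\gamma)&=p^{-C_a(|\gamma|-s)}\,\frac{m_1(\gamma)}{m_1(\gamma_0)},\\
m_2(G)&=\int e^{\ell_2(\xi-\xi_0)}\,\pi(d\xi\mid G),&
B_2(G)&=\Big(\frac q{1-q}\Big)^{|G|-t}\,\frac{m_2(G)}{m_2(G_0)}.
\end{align*}
The joint posterior is
\[
\pi(\gamma,G\mid\hat\delta,Y,X)\propto\pi(\gamma\mid G)\,\pi(G)\,m_1(\gamma)\,m_2(G),
\]
so $B_1$ and $B_2$ are the posterior ratios of the two separate problems obtained when $b=0$.

Below, $\calE$ is the event defined in \eqref{event}, whose probability tends to one. Inequalities are asserted for all $n$ beyond a threshold that does not depend on $\gamma$ or $G$. The first two theorems give the cost of each selection error.

\begin{theorem}[Posterior ratio bound for $\gamma$]\label{thm:gamma}
Under (A1)--(A6) and \eqref{signal}, for every $\gamma$,
\[
\bbE_0\{\one B_1(\gamma)\}\le p^{-(\kappa+1)|\gamma\sd\gamma_0|/2}.
\]
\end{theorem}

\begin{theorem}[Posterior ratio bound for $G$]\label{thm:G}
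Under (A1)--(A6), on $\calE$ and for every $G$,
\[
B_2(G)\le p^{-3|G\sd G_0|}.
\]
\end{theorem}

By (A6), the Markov random field term changes all posterior ratios by a factor that tends uniformly to one. The two bounds can therefore be multiplied.

\begin{corollary}[Joint posterior ratio bound]\label{cor:joint}
Under (A1)--(A6) and \eqref{signal}, for every $\gamma$ and $G$,
\[
\bbE_0\bigg\{\one\,\frac{\pi(\gamma,G\mid\hat\delta,Y,X)}{\pi(\gamma_0,G_0\mid\hat\delta,Y,X)}\bigg\}
\le2\,p^{-(\kappa+1)|\gamma\sd\gamma_0|/2}\,p^{-3|G\sd G_0|}.
\]
\end{corollary}

Summing over all incorrect pairs gives the main theorem of \citet[Theorem 4.4]{CL22}, together with a rate.

\begin{theorem}[Joint selection consistency]\label{thm:main}
Under (A1)--(A6) and \eqref{signal},
\[
\pi(\gamma_0,G_0\mid\hat\delta,Y,X)\overset{P}{\longrightarrow}1\quad\text{as }n\to\infty .
\]
More precisely, $1-\pi(\gamma_0,G_0\mid\hat\delta,Y,X)=O_P\big(p^{-(\delta+C_a)/2}+p^{-1}\big)$.
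\end{theorem}

The last result shows that $C_{\beta_0}$ in (A3) cannot be an arbitrary positive constant.

\begin{proposition}[Necessity of a large signal constant]\label{prop:necessary}
Assume (A1), (A2) and (A4)--(A6), and let $\beta_0=(C_{\beta_0}^{1/2}r,0,\dots,0)^T$. There is $c_*>0$, depending only on $M$ and $\epsilon_0$, such that $\pi(\gamma_0,G_0\mid\hat\delta,Y,X)\to0$ in probability whenever $0<C_{\beta_0}\le c_*\kappa$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof uses two properties of the link: $\Phi(-z)=1-\Phi(z)$, and $\log\Phi$ has a continuous, strictly negative second derivative. The logistic distribution function has both. Theorem~\ref{thm:main} therefore holds for logistic regression with the same proof, as \citet{CL22} expected. The exponent $d$ may be any number in $(0,1)$. An empty true graph is also covered if one sets $t=1$ in (A5) and in the proof.

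Two restrictions of the original theorem remain. The diagonal of the precision matrix is estimated and plugged in, and the number of true variables is bounded. The second enters through the choice of $\theta$, which is of order $1/\bar s$. When the number of signals grows, the finer approximations of \citet{LCM24} and \citet{LL26} give signal conditions that our argument does not reach.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Scores and curvature.}
Put $\psi=\log\Phi$ and $\sigma_i=2Y_i-1$, so that
\[
\ell_1(h)=\sum_{i=1}^n\big\{\psi\big(\sigma_iX_i^T(\beta_0+h)\big)-\psi(\sigma_iX_i^T\beta_0)\big\}.
\]
Write $\ell_1(h)=g_1^Th-D_1(h)$ and $\ell_2(h)=g_2^Th-D_2(h)$, where $g_1$ and $g_2$ are the gradients at zero. Taylor's theorem for $\psi$ and expansion of the square in $\mathcal L$ give
\begin{align*}
g_1&=\sum_{i=1}^n\sigma_i\psi'(\sigma_iX_i^T\beta_0)X_i,&
D_1(h)&=-\frac12\sum_{i=1}^n\psi''(z_i)(X_i^Th)^2,\\
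g_{2,jl}&=-n(\hat\Omega_0S+S\hat\Omega_0)_{jl},&
D_2(h)&=\frac n2\tr(HSH).
\end{align*}
Here $|z_i|\le M(\bar\beta+\|h\|_1)$, and $H$ is the symmetric matrix with zero diagonal and upper triangle $h$. Since
\[
\psi''(z)=-\frac{\Phi'(z)}{\Phi(z)^2}\int_{-\infty}^z\Phi(x)\,dx<0,
\]
the function $D_1$ is convex and nonnegative, with $D_1(0)=0$.

\medskip
\noindent{\bf The event $\calE$.}
Let $A=2M\max_{|z|\le M\bar\beta}\psi'(z)$, and let $\calE$ be the event that
\begin{equation}\label{event}
\begin{gathered}
\|g_1\|_{\max}\le A\nu,\qquad\|g_2\|_{\max}\le c_0\nu,\\
\frac{\epsilon_0}2\|x\|_2^2\le x^TSx\le\frac2{\epsilon_0}\|x\|_2^2\quad\text{whenever }\|x\|_0\le2R_1 .
\end{gathered}
\end{equation}
Lemma~\ref{lem:event} shows that $\bbP_0(\calE)\to1$. On $\calE$, for $\|h\|_0\le2R_1$,
\begin{gather}
c_1n\|h\|_2^2\le D_1(h)\le c_2n\|h\|_2^2\qquad\text{if }\|h\|_1\le1,\label{curv1}\\
\frac{\epsilon_0}2\,n\|h\|_2^2\le D_2(h)\le\frac2{\epsilon_0}\,n\|h\|_2^2,\label{curv2}
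\end{gather}
where $c_1,c_2>0$ depend only on $M$, $\bar\beta$ and $\epsilon_0$. The first line holds because $-\psi''$ is continuous and positive on the compact interval $|z|\le M(\bar\beta+1)$. For the second, apply \eqref{event} to each column of $H$ and use $\tr(H^2)=2\|h\|_2^2$. For large $n$ we have $s<R_2\le R_1$ and $t<R_1$. Thus the true pair has positive prior probability, and every $h$ considered below satisfies $\|h\|_0\le2R_1$.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Set
\begin{equation}\label{constants}
K=1\vee\frac{(A+1)^2}{c_1},\qquad
\eta=\frac{\kappa-1}{2(\bar s+2)},\qquad
\theta=\frac{\eta}{K\kappa},\qquad
C_*=16K^2(\bar s+2)^2 .
\end{equation}
Then $0<\theta<1$, and \eqref{signal} says exactly that $\theta\sqrt{\kappa C_{\beta_0}}\ge2\kappa$. Let $u=|\gamma\setminus\gamma_0|$, $v=|\gamma_0\setminus\gamma|$ and $k=|\gamma\cup\gamma_0|=s+u$. The claim is trivial when $\gamma=\gamma_0$, so we may assume $k\ge1$.

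First, we bound $\ell_1(h)$ on $\calE$ for $h$ supported on $\gamma\cup\gamma_0$. Put $\rho=(A+\sqrt\kappa)kr/c_1$. Since $kr\le r^d+\bar sr\to0$, we have $\rho\le1$. If $\|h\|_1\ge\rho$, then convexity, \eqref{curv1} and the Cauchy--Schwarz inequality give
\[
D_1(h)\ge\frac{\|h\|_1}\rho\,D_1\Big(\frac{\rho h}{\|h\|_1}\Big)
\ge\frac{\|h\|_1}\rho\cdot\frac{c_1n\rho^2}k=(A+\sqrt\kappa)\,\nu\|h\|_1 .
\]
As $D_1\ge0$, it follows that $D_1(h)\ge(A+\sqrt\kappa)\nu(\|h\|_1-\rho)$ whatever the size of $h$. Together with $g_1^Th\le A\nu\|h\|_1$ and $\nu r=\log p$, this yields
\[
\one\, e^{\ell_1(h)}\le p^{K\kappa k}\exp(-\sqrt\kappa\,\nu\|h\|_1).
\]
Also $\bbE_0e^{\ell_1(h)}=1$, because $e^{\ell_1(h)}$ is a likelihood ratio. The inequality $\min(1,z)\le z^\theta$ now gives the key estimate
\begin{equation}\label{key}
\bbE_0\{\one\, e^{\ell_1(h)}\}\le p^{\eta k}\prod_{j\in\gamma\cup\gamma_0}\exp(-\theta\sqrt\kappa\,\nu|h_j|).
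\end{equation}

Next, put $h=\beta-\beta_0$ and integrate \eqref{key} against $\pi(d\beta\mid\gamma)$. The slab density is at most $1/(2\tau)$, and $\nu\tau\asymp p^{1+\delta}\sqrt{\log p}$. Hence each $j\in\gamma$ contributes a factor of at most $1/(\theta\sqrt\kappa\,\nu\tau)\le p^{-1-\delta}$. For $j\in\gamma_0\setminus\gamma$ we have $\nu|h_j|=\nu|\beta_{0,j}|\ge C_{\beta_0}^{1/2}\log p$, so the factor is at most $p^{-2\kappa}$. By Tonelli's theorem,
\begin{equation}\label{upper}
\bbE_0\{\one\, m_1(\gamma)\}\le p^{\eta k-(1+\delta)|\gamma|-2\kappa v}.
\end{equation}

Finally, $m_1(\gamma_0)\ge p^{-(1+\delta)s-\eta}$ on $\calE$ by Lemma~\ref{lem:lower}. Since $|\gamma|-s=u-v$,
\[
\bbE_0\{\one B_1(\gamma)\}\le p^{\eta(k+1)-\kappa(u-v)-2\kappa v}=p^{\eta(s+u+1)-\kappa(u+v)} .
\]
For $\gamma\ne\gamma_0$ we have $u+v\ge1$, and so $\eta(s+u+1)\le\eta(\bar s+2)(u+v)=(\kappa-1)(u+v)/2$.
\end{proof}

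\begin{proof}[Proof of Theorem~\ref{thm:G}]
Let $u=|G\setminus G_0|$ and $v=|G_0\setminus G|$; we may assume $u+v\ge1$. For $\xi$ supported on $G$ and $h=\xi-\xi_0$, \eqref{event} and \eqref{curv2} give
\[
\ell_2(h)\le\sum_{(j,l)\in G\cup G_0}\Big(c_0\nu|h_{jl}|-\frac{\epsilon_0}2nh_{jl}^2\Big).
\]
Maximizing the quadratic shows that every summand is at most $L\log p$, where $L=c_0^2/(2\epsilon_0)$. For $(j,l)\in G_0\setminus G$ we have $|h_{jl}|=|\omega_{0,jl}|$, and $\omega_{0,jl}^2/(tr^2)\to\infty$ uniformly by (A4). Such a summand is therefore at most
\[
-\epsilon_0n\omega_{0,jl}^2/4\le-2C_qt\log p=2\log q .
\]
Since $\pi(d\xi\mid G)$ is a probability measure, $m_2(G)\le p^{L(t+u)}q^{2v}$. By Lemma~\ref{lem:lower}, $m_2(G_0)\ge p^{-t}$. Using $q\le q/(1-q)\le2q$, $t\ge1$ and $C_q\ge2L+5$, we obtain
\[
B_2(G)\le(2q)^{u+v}p^{(L+1)t+Lu}\le\big\{2q\,p^{(2L+1)t}\big\}^{u+v}\le(2p^{-4t})^{u+v}\le p^{-3(u+v)}.\qedhere
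\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
By the definition of the posterior,
\begin{equation}\label{factor}
\frac{\pi(\gamma,G\mid\hat\delta,Y,X)}{\pi(\gamma_0,G_0\mid\hat\delta,Y,X)}
=\frac{Z_{G_0}\exp(b\gamma^TG\gamma)}{Z_G\exp(b\gamma_0^TG_0\gamma_0)}\,B_1(\gamma)B_2(G).
\end{equation}
For all $\gamma$ and $G$ we have $0\le b\gamma^TG\gamma\le bR_2^2$, and hence $Z_\emptyset\le Z_G\le e^{bR_2^2}Z_\emptyset$. Since $bR_2^2\to0$ by (A6), the fraction on the right of \eqref{factor} lies in $[1/2,2]$ for large $n$. Now bound $B_2$ on $\calE$ by Theorem~\ref{thm:G}, and take expectations using Theorem~\ref{thm:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Corollary~\ref{cor:joint} over all $(\gamma,G)\ne(\gamma_0,G_0)$. A pair is determined by $\gamma\sd\gamma_0$ and $G\sd G_0$, so the binomial theorem gives
\begin{align*}
\bbE_0\big[\one\{1-\pi(\gamma_0,G_0\mid\hat\delta,Y,X)\}\big]
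&\le2\Big\{\big(1+p^{-(\kappa+1)/2}\big)^p\big(1+p^{-3}\big)^{\binom p2}-1\Big\}\\
&=O\big(p^{-(\kappa-1)/2}+p^{-1}\big).
\end{align*}
The result follows from Markov's inequality and $\bbP_0(\calE)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
For large $n$ we may take $\bar s=\bar\beta=1$. Choose $c_*$ with $A\sqrt{c_*}+c_2c_*\le1/2$. On $\calE$, \eqref{curv1} gives
\[
m_1(\emptyset)=e^{\ell_1(-\beta_0)}\ge p^{-A\sqrt{C_{\beta_0}}-c_2C_{\beta_0}}\ge p^{-\kappa/2}.
\]
When $\gamma=\gamma_0$, we have $k=1$ and $v=0$, and the derivation of \eqref{upper} does not use \eqref{signal}. Thus $\bbE_0\{\one\, m_1(\gamma_0)\}\le p^{\eta-1-\delta}$, where $\eta=(\kappa-1)/6$. Applying \eqref{factor} to the pair $(\emptyset,G_0)$, we get
\[
\bbE_0\{\one\,\pi(\gamma_0,G_0\mid\hat\delta,Y,X)\}\le2\,\bbE_0\{\one/B_1(\emptyset)\}\le2p^{\eta-\kappa/2}\longrightarrow0 .\qedhere
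\]
\end{proof}

\begin{lemma}\label{lem:lower}
Assume (A1)--(A6) and fix $\eta>0$. For large $n$, on $\calE$,
\[
m_1(\gamma_0)\ge p^{-(1+\delta)s-\eta}\qquad\text{and}\qquad m_2(G_0)\ge p^{-t}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Restrict each integral to the cube $\|h\|_{\max}\le1/\nu$ on the true support. Since $s/\nu\le1$ and $n/\nu^2\le1$, \eqref{event}--\eqref{curv2} give $\ell_1\ge-(A+c_2)s$ on the first cube and $\ell_2\ge-(c_0+2/\epsilon_0)t$ on the second. The centers satisfy $|\beta_{0,j}|\le\bar\beta$ and $|\omega_{0,jl}|\le1/\epsilon_0$, and $\tau\to\infty$. Each slab density is therefore at least a positive multiple of $1/\tau$ on the first cube, and at least a positive constant on the second. So, for a constant $c>0$,
\[
m_1(\gamma_0)\ge\{c/(\nu\tau)\}^s,\qquad m_2(G_0)\ge(c/\nu)^t .
\]
It remains to use $\nu\tau\asymp p^{1+\delta}\sqrt{\log p}$, $s\le\bar s$ and $\nu=nr=o(p)$.
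\end{proof}

\begin{lemma}\label{lem:event}
Under (A1)--(A3), with $R_1=1/r$, there is a constant $c_0$ satisfying \eqref{c0}. For every such constant, $\bbP_0(\calE)\to1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Each coordinate of $g_1$ is a sum of $n$ independent variables bounded in absolute value by $A/2$. They are centered, because $\Phi(z)\psi'(z)-\Phi(-z)\psi'(-z)=0$. Hoeffding's inequality gives
\[
\bbP_0(\|g_1\|_{\max}>A\nu)\le2p\exp(-2\nu^2/n)=2/p .
\]

For the other two parts of \eqref{event}, we use the standard bound for sample second moments \citep[Theorem 5.39 and Remark 5.40]{V12}. If $W_1,\dots,W_n$ are i.i.d.\ sub-Gaussian vectors in $\bbR^k$ and $z\ge0$, then with probability at least $1-2e^{-c'z^2}$,
\[
\Big\|\frac1n\sum_{i=1}^nW_iW_i^T-\bbE W_1W_1^T\Big\|_{\rm op}\le\max(\Delta,\Delta^2),\qquad\Delta=\frac{C'\sqrt k+z}{\sqrt n},
\]
where $c',C'>0$ depend only on a bound for the sub-Gaussian norm.

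The moment generating function bound in (A2) forces $\bbE_0X_i=0$, so $\bbE_0S=\Sigma_0$. Fix a subspace $V\subseteq\bbR^p$ of dimension $k\le r^{-2}$. Let $W_i$ be the vector of inner products of $X_i$ with an orthonormal basis of $V$, and take $c'z^2=2k\log p$. With probability at least $1-2p^{-2k}$,
\begin{equation}\label{cov}
|x^T(S-\Sigma_0)y|\le C''\sqrt k\,r\,\|x\|_2\|y\|_2\qquad\text{for all }x,y\in V,
\end{equation}
where $C''$ depends only on the constant $C$ in (A2).

Apply \eqref{cov} to the at most $p^k$ coordinate subspaces of dimension $k=\lfloor2R_1\rfloor$. Since $kr^2\le2r\to0$ and the eigenvalues of $\Sigma_0$ lie in $[\epsilon_0,1/\epsilon_0]$, the second line of \eqref{event} holds with probability tending to one.

Now let $\bfe_1,\dots,\bfe_p$ be the standard basis. For $j\ne l$, the identity $(\Omega_0\Sigma_0)_{jl}=0$ gives
\[
(\hat\Omega_0S)_{jl}=(\Omega_0\bfe_j)^T(S-\Sigma_0)\bfe_l+(\hat\omega_{jj}-\omega_{0,jj})S_{jl}.
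\]
For each of these fewer than $p^2$ pairs, apply \eqref{cov} to a plane containing $\Omega_0\bfe_j$ and $\bfe_l$. The total failure probability is at most $2p^{-2}$. Since $\|\Omega_0\bfe_j\|_2\le1/\epsilon_0$, $|S_{jl}|\le M^2$ and $(S\hat\Omega_0)_{jl}=(\hat\Omega_0S)_{lj}$, \eqref{c0} holds with $c_0=2(\sqrt2\,C''/\epsilon_0+C_\omega M^2)$. Finally, for any $c_0$, the event in \eqref{c0} is exactly $\{\|g_2\|_{\max}\le c_0\nu\}$.
\end{proof}

\end{document}
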